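\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\T}{^{\mathbb{T}}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\bb}{\overline{b}}
\newcommand{\rb}{\overline{r}}

\title{Failure of the Aubin property of nuclear norm minimization at low-rank solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no choice of measurements makes nuclear norm minimization Lipschitz stable at solutions of low rank. If a noninjective linear map is injective on the matrices of rank at most $r+c$, where $c$ is an absolute constant, then the solution mapping fails to have the Aubin property at every exactly recovered matrix of rank at most $r$. No randomness or genericity is assumed. In contrast, $\ell_1$ minimization has this property for every measurement matrix.
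\end{abstract}

\section{Introduction}\label{sec1}

Let $\R^{m\times n}$, with $m\le n$, carry the trace inner product, and let $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|$ stand for the Frobenius, nuclear and spectral norms. Given a surjective linear map $\A\!:\R^{m\times n}\to\R^N$ with $1\le N<mn$, we study the solution mapping
\begin{equation}\label{prob}
 \Psi(b):=\mathop{\arg\min}_{X\in\R^{m\times n}}\big\{\|X\|_*\!:\ \A X=b\big\}
\end{equation}
of the standard convex relaxation of rank minimization. It has the \emph{Aubin property} at a point $(\bb,\Xb)$ of its graph if there is $\kappa>0$ such that
\[
 {\rm dist}(X',\Psi(b))\le\kappa\|b-b'\|
 \quad\mbox{for all $b,b'$ near $\bb$ and all $X'\in\Psi(b')$ near $\Xb$}.
\]
We call $\Psi$ \emph{Lipschitz stable} at $\bb$ if it is single-valued and Lipschitz continuous near $\bb$.

\medskip

The vector analogue of \eqref{prob} is a linear program, so its solution mapping is globally Lipschitz in the Hausdorff distance, whatever the measurements are \cite{MS87}. For matrices, stable recovery theorems under restricted isometry conditions \cite{RFP10,CP11} compare a perturbed solution with the low-rank matrix $\Xb$. They do not compare two perturbed solutions with each other, which is what the Aubin property requires. Stability questions of this kind led Liu and Pan \cite{LP16} to compute the tangent and normal cones to ${\rm gph}\,\partial\|\cdot\|_*$, following the semidefinite case \cite{DSY14}.

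\medskip

Later work covers several neighboring situations. Isolated calmness and quadratic growth were characterized in \cite{CuiSun17,FNP23}. For KKT systems over $C^2$-cone reducible sets, the Aubin property is equivalent to strong regularity \cite{MaSun25}. For linear semidefinite programs, the latter amounts to primal and dual nondegeneracy \cite{ChanSun08}. In \eqref{prob}, however, nondegeneracy at a solution of rank $r$ forces $N\le r(m+n-r)$, the opposite of the recovery regime. For regularized least squares with a positive parameter, Nghia \cite{Nghia24} and Cui, Hoheisel, Nghia and Sun \cite{CHNS24} characterized local Lipschitz stability, and \cite{CHNS24} shows that it follows from local uniqueness alone. None of these results decides the behavior of $\Psi$ when the multiplier is not unique. In nonlinear programming, such nonuniqueness can destroy Lipschitz continuity \cite{Rob82}, while a constant rank condition restores it \cite{RD95}.

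\medskip

In this work we show that the failure cannot be avoided by any design of $\A$. If $\Psi(\bb)=\{\Xb\}$ and the Aubin property holds there, then $\ker\A$ contains a nonzero matrix of rank at most
\[
 2\,{\rm rank}(\Xb)+5012
\]
(Theorem \ref{main}). The additive constant is not optimized; what matters is that it does not depend on $m,n,N$ or $\A$. The theorem thus applies to every underdetermined map, random or structured, with a restricted isometry constant less than one at this order. For generic $\A$ we also obtain an exact criterion, and the failure at rank $r$ begins already at $N\ge(r+8)(m+n-r-8)$ (Theorem \ref{generic}).

The proof has two parts. From the tangent cone formula of \cite{LP16}, we deduce that Lipschitz stability forces $\A$ to have locally constant rank on certain families of subspaces. We then apply this at the multipliers with the largest number of unit singular values. Compactness there implies that all matrices up to some rank are recovered, with too few measurements for this to be possible.

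\medskip

We use the following notation. Put $\K:=\ker\A$ and $\B:=\{Y:\|Y\|\le1\}$. Let $\mathbb{S}^n$ be the space of symmetric matrices, and let $P_E$ be the orthogonal projector onto a subspace $E$. For $X$ of rank $r$, the space
\[
 T(X):=\{H:\ P_{\ker X\T}HP_{\ker X}=0\}
\]
has dimension $d_r:=r(m+n-r)$, and its elements have rank at most $2r$. Conversely, for $r\le m$, each matrix of rank at most $2r$ lies in $T(Z)$ for some partial isometry $Z$ of rank $r$. For $Y\in\B$, write
\[
 E(Y):=\ker(I-Y\T Y),\quad \mu(Y):=\dim E(Y),\quad
 \Sy(Y):=\{YS:\ S\in\mathbb{S}^n,\ {\rm rge}\,S\subseteq E(Y)\}.
\]
Then $Y\in\partial\|X\|_*$ iff $X=YS$ for some $S\succeq0$ with ${\rm rge}\,S\subseteq E(Y)$. A feasible $X$ solves \eqref{prob} iff its \emph{multiplier set} $\K^\perp\cap\partial\|X\|_*$ is nonempty, and all elements of $\Psi(b)$ have the same multipliers. Finally, a \emph{shape} of order $R$ is a set $\nu$ of pairs $(i,l)$ with $1\le i\le l\le R$ that is closed downward in the componentwise order on such pairs.

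\section{Preliminaries}\label{sec2}

We need five lemmas. The first restates the tangent cone formula of \cite{LP16} in diagonal form. Let $(u_i)$ and $(v_i)$ be orthonormal bases of $\R^m$ and $\R^n$, and let
\begin{equation}\label{strict}
 X=\sum_{i\le j}x_iu_iv_i\T,\quad Y=\sum_{i\le m}y_iu_iv_i\T,\qquad
 x_i>0,\ y_i=1\ \ (i\le j),\quad 0\le y_i<1\ \ (i>j).
\end{equation}
Set $x_l=0$ for $l>j$, and $y_l=0$, $u_l=0$ for $l>m$. Normalizing the matrices
\[
 B^+_{il}=u_iv_l\T+u_lv_i\T\ \ (i\le l\le m),\qquad
 B^-_{il}=u_iv_l\T-u_lv_i\T\ \ (i\le m,\ i<l\le n)
\]
gives an orthonormal basis $(B_a)$ of $\R^{m\times n}$. We write $G_a=\langle G,B_a\rangle$ and assign the weights
\begin{equation}\label{weights}
 \omega^+_{il}=\frac{1-y_l}{x_i},\quad \omega^-_{il}=\frac{1+y_l}{x_i+x_l}\quad{\rm if}\ i\le j,
 \qquad \omega^\pm_{il}=\infty\quad{\rm if}\ i>j.
\end{equation}

\begin{lemma}\label{second}
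The tangent cone to ${\rm gph}\,\partial\|\cdot\|_*$ at the pair \eqref{strict} consists of those $(G,H)$ with $H_a=\omega_aG_a$ when $\omega_a<\infty$ and $G_a=0$ when $\omega_a=\infty$. As $\tau\downarrow0$, the functions
\[
 \Delta_\tau(G):=2\tau^{-2}\big(\|X+\tau G\|_*-\|X\|_*-\tau\langle Y,G\rangle\big)
\]
epi-converge to $Q(G):=\sum_a\omega_aG_a^2$, where $\infty\cdot0=0$.
\end{lemma}
\begin{proof}
Let $\Pi_\B$ be the projection onto $\B$. By \cite[Lemma 3.1]{LP16}, the tangent and inner tangent cones both equal $\{(G,H):\Pi_\B'(X+Y;G+H)=H\}$. No singular value of $X+Y$ equals one. Hence, by \cite[Lemma 2.3]{LP16}, $\Pi_\B'(X+Y;\cdot)$ is linear and diagonal in the basis $(B_a)$, with eigenvalues $\omega_a/(1+\omega_a)\in[0,1]$. This gives the first assertion. It also shows that $\partial\|\cdot\|_*$ is proto-differentiable with derivative $\partial(Q/2)$, so the second assertion follows from \cite[Theorem 13.40]{RW98}.
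\end{proof}

The next lemma allows us to move the unit singular values of a multiplier independently.

\begin{lemma}\label{split}
Let $\V\subseteq\R^{m\times n}$ be a subspace, let $Y\in\B$ satisfy $\V\cap\Sy(Y)=\{0\}$, and let $v_1,\ldots,v_R$ be an orthonormal basis of $E(Y)$.
\begin{itemize}
\item[(a)] For $y\in[0,1]^R$ near $(1,\ldots,1)$, there is $Y_y\in(Y+\V^\perp)\cap\B$ with orthonormal right singular vectors $v_i^y$ for the singular values $y_i$, such that $Y_y\to Y$ and $v_i^y\to v_i$ as $y\to(1,\ldots,1)$.
\item[(b)] Near $Y$, the set $\{Y'\in(Y+\V^\perp)\cap\B:\mu(Y')=R\}$ is a smooth manifold of dimension $\dim\V^\perp-R(R+1)/2$. Its tangent space at $Y$ is $(\V+\Sy(Y))^\perp$.
\end{itemize}
\end{lemma}
\begin{proof}
For $Y'$ near $Y$, consider the spectral subspace of ${Y'}\T Y'$ for the eigenvalues near one. Choose an orthonormal basis $V(Y')$ of it, smoothly in $Y'$, with $V(Y)=V:=[v_1\cdots v_R]$. Let $\Gamma(Y'):=V(Y')\T{Y'}\T Y'V(Y')\in\mathbb{S}^R$. Then $\Gamma'(Y)H=V\T(Y\T H+H\T Y)V$. The adjoint of this map is injective and has range $\Sy(Y)$. Hence the restriction of $\Gamma$ to $Y+\V^\perp$ is a submersion at $Y$. Solving $\Gamma={\rm Diag}(y_1^2,\ldots,y_R^2)$ gives (a), and the level set $\Gamma=I$ gives (b).
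\end{proof}

The remaining lemmas concern linear spaces of matrices. The first uses a theorem of Hopf \cite{Hopf40}: if $j\ge3$ and a symmetric bilinear map $\R^j\times\R^j\to\R^d$ vanishes only when one argument is zero, then $d\ge j+2$.

\begin{lemma}\label{hopf}
Let $\V\subseteq\mathbb{S}^f$ be a subspace with $\dim\V\ge2$. Suppose that, for every shape $\nu$ of order $f$, the dimension of $\V\cap{\rm span}\{w_iw_l\T+w_lw_i\T:(i,l)\in\nu\}$ is the same for all orthonormal bases $(w_i)$. Then $\V$ contains a nonzero matrix of the form $xy\T+yx\T$.
\end{lemma}
\begin{proof}
Let $j\ge2$ be the least integer such that the elements of $\V$ with range in a $j$-dimensional subspace form a space of dimension at least two. Replace $\V$ by this space, regarded as a subspace of $\mathbb{S}^j$. The hypothesis is inherited, and $\dim\{S\in\V:Sx=0\}\le1$ for every $x\ne0$. Fix a nonzero traceless $S_0\in\V$.

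Apply the hypothesis to the shape that omits only $(j,j)$, and to the one that omits only $(j,j)$ and $(j-1,j)$. The first shows that $S\mapsto x\T Sx$ is nonzero on $\V$ for every $x\neq0$. The second shows that $S\mapsto(x\T Sx,x\T Sy)$ has the same rank for all orthonormal pairs $x,y$. If this rank were one, then $x\T Sx=0$ would imply $Sx=0$, which is false for the indefinite matrix $S_0$. So the rank is two, and $S\mapsto x\T Sz$ is nonzero for all nonzero $x,z$. Thus $\V x=\R^j$ and $\dim\V\le j+1$. Hopf's theorem, applied to the resulting map $\R^j\times\R^j\to\V^*$, gives $j=2$. Then $S_0$ has the required form.
\end{proof}

\begin{lemma}\label{uneven}
Every subspace $\V\subseteq\R^{5000\times q}$ of dimension at least $4q$ contains a matrix $B$ with
$\sum_{i\le2495}\sigma_i(B)>\sum_{i>2495}\sigma_i(B)$, where the singular values are padded with zeros.
\end{lemma}
\begin{proof}
Put $a=5000$ and $k=\dim\V$. Let $H_i$ be the positive semidefinite operator on $\V$ for which $\langle B,H_iB\rangle$ is the squared length of the $i$th row of $B$. Since ${\rm rank}\,H_i\le q$ and $\sum_iH_i=I$,
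\[
 \sum_i{\rm tr}\,H_i^2\ge\frac1q\sum_i({\rm tr}\,H_i)^2\ge\frac{k^2}{aq}\ge\frac{4k}{a}.
\]
Let $\varepsilon$ be uniformly distributed on the vectors in $\{\pm1\}^a$ with sum zero. Then $\mathbb{E}\,\varepsilon_i\varepsilon_l=-1/(a-1)$ for $i\ne l$, and so
\[
 \mathbb{E}\,{\rm tr}\Big(\sum_i\varepsilon_iH_i\Big)^2=\frac{a\sum_i{\rm tr}\,H_i^2-k}{a-1}\ge\frac{3k}{a}.
\]
Hence there are such an $\varepsilon$ and $B\in\V$ with $\|B\|_F=1$ and $|\langle BB\T,{\rm Diag}(\varepsilon)\rangle|\ge\sqrt{3/a}$.

Suppose that $B$ violates the assertion, and put $\sigma=\sigma_{2495}(B)$. Then $\sum_{i\le a}|\sigma_i(B)-\sigma|\le10\sigma$. This implies $\sum_{i\le a}|\sigma_i(B)^2-\sigma^2|\le120\sigma^2$ and $1\ge(a-20)\sigma^2$. Therefore
\[
 |\langle BB\T,{\rm Diag}(\varepsilon)\rangle|=|\langle BB\T-\sigma^2I,{\rm Diag}(\varepsilon)\rangle|
 \le\frac{120}{4980}<\sqrt{\frac{3}{5000}},
\]
a contradiction.
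\end{proof}

The last lemma is needed only for generic maps. Characteristic classes are a classical tool for bounds of this type; see, for example, \cite{Mes90}.

\begin{lemma}\label{pont}
Let $2\le2s<p\le q$. A subspace $\V\subseteq\R^{p\times q}$ with no nonzero element of rank at most $2s$ has codimension at least $2sq+s(p-2s-1)$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the tautological bundle on the Grassmannian of $2s$-planes in $\R^p$. The quotient map by $\V$ embeds $\gamma\otimes\R^q$ in a trivial bundle of rank ${\rm codim}\,\V$. The total rational Pontryagin class of a complement $\eta$ is the $(-q)$th power of that of $\gamma$.

Put $h=\lfloor p/2\rfloor-s$. The rational cohomology ring of this Grassmannian is isomorphic to that of the Grassmannian of $s$-planes in $\mathbb{C}^{s+h}$, with the Pontryagin classes of $\gamma$ corresponding to the tautological Chern classes \cite{Borel53}. So the class of $\eta$ corresponds to $(1+c_1+\cdots+c_h)^q$, where the $c_i$ are the special Schubert classes. By Pieri's rule, each monomial of top degree is a nonnegative multiple of the point class, and $c_h^s$ equals that class. Thus the $(sh)$th Pontryagin class of $\eta$ is nonzero, and ${\rm rank}\,\eta\ge2sh\ge s(p-2s-1)$.
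\end{proof}

\section{Lipschitz stability and Aubin property of $\Psi$}\label{sec3}

From now on we fix $\bb$ and $\Xb\in\Psi(\bb)$. We denote by $\rb$ the rank of $\Xb$, by $E_0$ its row space, and by $\Lambda$ its multiplier set, which is compact.

\subsection{Lipschitz stability}

We begin with uniqueness. The condition below is the one that appears for regularized least squares in \cite{Nghia24,CHNS24}.

\begin{lemma}\label{unique}
The mapping $\Psi$ is single-valued near $\bb$ iff
\begin{equation}\label{U}
 \K\cap\Sy(Y)=\{0\}\qquad\forall\,Y\in\Lambda.
\end{equation}
In this case $\Psi$ is continuous near $\bb$, and $\K\cap\Sy(Y)=\{0\}$ for all $Y\in\B$ near $\Lambda$.
\end{lemma}
\begin{proof}
Let $Y\in\Lambda$ and $0\ne K\in\K\cap\Sy(Y)$. For each $\epsilon>0$, the matrices $\Xb+\epsilon YP_{E(Y)}+\tau K$ with small $|\tau|$ solve the same problem, so uniqueness fails. Conversely, \eqref{U} persists near $\Lambda$, because limits of elements of $\Sy(Y_k)$ belong to $\Sy(Y)$ when $Y_k\to Y$. The multipliers for $b$ near $\bb$ are near $\Lambda$. Two solutions with multiplier $Y$ differ by an element of $\K\cap\Sy(Y)$, so they coincide. Continuity follows since $\Psi$ is locally bounded and has a closed graph.
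\end{proof}

Next we reduce the Aubin property to Lipschitz stability. We use Barvinok's theorem \cite{Bar01}: if $2\le f<h$ and an affine subspace of $\mathbb{S}^h$ of codimension at most $f(f+1)/2$ meets the positive semidefinite cone in a nonempty bounded set, then this set contains a matrix of rank less than $f$.

\begin{proposition}\label{aubin}
Suppose that $\Psi(\bb)=\{\Xb\}$ and that $\K$ has no nonzero element of rank at most $2\rb+2$. If $\Psi$ has the Aubin property at $(\bb,\Xb)$, then it is Lipschitz stable at $\bb$.
\end{proposition}
\begin{proof}
By Lemma \ref{unique}, it suffices to prove \eqref{U}. Suppose that it fails at $Y$, and write $\Xb=Y\overline{S}$ with $\overline{S}\succeq0$ of range $E_0$. For $E_0\subseteq E\subseteq E(Y)$, let
\[
 \V_E:=\{K\in\mathbb{S}^n:\ {\rm rge}\,K\subseteq E,\ YK\in\K\}.
\]
For $S\succeq0$ with range in $E(Y)$, the set $\Psi(\A(YS))$ consists of the matrices $Y(S+K)$ with $K\in\V_{E(Y)}$ and $S+K\succeq0$. Call $E$ \emph{saturated} if ${\rm rge}\,S\subseteq E$ implies ${\rm rge}(S+K)\subseteq E$ for all such $S,K$. The space $E(Y)$ is saturated. So is $E_0$, and $\V_{E_0}=\{0\}$: if ${\rm rge}\,S\subseteq E_0$ and $S+K\succeq0$, then $\overline{S}+\epsilon K\succeq0$ for small $\epsilon>0$, whence $K=0$. Choose a minimal saturated $E$ with $\V_E\ne\{0\}$. We claim:

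\smallskip
\noindent$(*)$ If $E'\subsetneq E$ is saturated, no nonzero $K\in\V_E$ has a positive semidefinite compression to $E\ominus E'$.
\smallskip

\noindent Indeed, let $S=\overline{S}+\epsilon P_{E'}$ with $\epsilon>0$ small. By minimality $\V_{E'}=\{0\}$, so $YS$ is the only solution for its data. For a matrix $K$ violating $(*)$, a Schur complement shows that $S_t=S+tK+Ct^2P_E\succeq0$ for some $C$ and all small $t>0$. The solution $YS_t$ is at distance of order $t$ from $YS$, while its data differ by $O(t^2)$. This contradicts the Aubin property.

By $(*)$ with $E'=E_0$, compression to $E\ominus E_0$ maps $\V_E$ injectively onto a space $\V'$ with no nonzero positive semidefinite element. Its orthogonal complement ${\V'}^\perp$, among the symmetric operators on $E\ominus E_0$, therefore contains a positive definite one. Choose a nonzero $S'\succeq0$ in ${\V'}^\perp$ of least rank $f$, and let $F$ be its range. Pairing with $S'$ shows that $E\ominus F$ is saturated. By $(*)$, compression to $F$ is injective on $\V_E$, and its image is orthogonal to $S'$. Hence $1\le\dim\V'\le f(f+1)/2-1$, so $f\ge2$.

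Barvinok's theorem, applied to the elements of ${\V'}^\perp$ of trace one, now forces $F=E\ominus E_0$. Thus every nonzero positive semidefinite element of ${\V'}^\perp$ is definite, which implies $\dim{\V'}^\perp=1$. The hyperplane $\V'$ contains a nonzero operator with range in any given plane. The corresponding element of $\K$ has rank at most $2\rb+2$, a contradiction.
\end{proof}

We now introduce the subspaces that govern Lipschitz stability. A \emph{frame} of length $R$ is a pair $(Y,v)$, where $Y\in\K^\perp\cap\B$ and $v=(v_1,\ldots,v_R)$ is an orthonormal system in $E(Y)$, not necessarily a basis. It is \emph{adapted} if $R\ge\rb$ and $\Xb=\sum_{i\le\rb}\sigma_i(\Xb)Yv_iv_i\T$; then $Y\in\Lambda$. For $\rb\le r\le R$ and a shape $\nu$ of order $R$, define the \emph{staircase space}
\[
 W_{r,\nu}(Y,v):=T\Big(\sum_{i\le r}Yv_iv_i\T\Big)+{\rm span}\big\{Y(v_iv_l\T+v_lv_i\T):\ (i,l)\in\nu\big\}.
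\]
Its dimension does not depend on the frame, and it varies continuously with the frame.

\begin{theorem}\label{rank}
\begin{itemize}
\item[(a)] If $\Psi$ is Lipschitz stable at $\bb$, then for all $R,r,\nu$ the rank of $\A$ on $W_{r,\nu}(Y,v)$ is constant on a neighborhood of each adapted frame in the set of frames of length $R$.
\item[(b)] If \eqref{U} holds and $\A$ is injective or surjective on each staircase space of each adapted frame, then $\Psi$ is Lipschitz stable at $\bb$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\kappa$ be a Lipschitz constant of $\Psi$ on an open set $O\ni\bb$. Consider a frame $(Y,v)$ so close to an adapted one that $\K\cap\Sy(Y)=\{0\}$ and $\A\big(\sum_{i\le\rb}\sigma_i(\Xb)Yv_iv_i\T\big)\in O$. Write $W=W_{r,\nu}(Y,v)$. We shall prove that
\begin{equation}\label{lift}
 \forall H\in W\ \ \exists H'\in W:\qquad \A H'=\A H,\quad \|H'\|_F\le\kappa\|\A H\|.
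\end{equation}
The nonzero singular values of $\A|_W$ are then at least $1/\kappa$, and (a) follows by continuity.

Extend $v$ to a basis of $E(Y)$ and add to $\nu$ all pairs with $i\le r$. This does not change $W$, which we may assume nonzero. Let $j=\max\{i:(i,i)\in\nu\}$. For $j<l\le\mu(Y)$, let $c_l$ be the number of indices $i$ with $(i,l)\in\nu$, so that $r\le c_l\le j$. Fix a small $\eta>0$, and for $t\downarrow0$ put
\[
 x_i=\begin{cases}\sigma_i(\Xb),&i\le\rb,\\ \eta,&\rb<i\le r,\\ t^{\,i-r},&r<i\le j,\end{cases}
 \qquad
 y_l=\begin{cases}1,&l\le j,\\ 1-t^{\,c_l-r+1/2},&j<l\le\mu(Y).\end{cases}
\]
Lemma \ref{split}(a) gives $Y_t\in\K^\perp\cap\B$ with $Y_t\to Y$, having these singular values and right singular vectors $v_i^t\to v_i$. Let $X_t=\sum_{i\le j}x_iY_tv_i^t(v_i^t)\T$. Then $\A X_t\in O$, $\Psi(\A X_t)=X_t$, and $(X_t,Y_t)$ has the form \eqref{strict}.

The weights \eqref{weights} with $i\le r$ stay bounded. For $r<i\le j$, we have $\omega^+_{il}=0$ if $l\le j$, and $\omega^+_{il}=t^{\,c_l-i+1/2}$ if $j<l\le\mu(Y)$. All other weights are infinite or tend to infinity. Hence the span $W_t$ of the basis matrices with bounded weights converges to $W$, and the weights on $W_t^\perp$ tend to infinity.

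Let $H\in W$ and $H_t=P_{W_t}H$. Write $\Delta_\tau$ and $Q_t$ for the functions of Lemma \ref{second} at $(X_t,Y_t)$. For fixed $t$, choose $\tau_k\downarrow0$ and $G_k\to H_t$ with $\Delta_{\tau_k}(G_k)\to Q_t(H_t)$, and put
\[
 G_k':=\tau_k^{-1}\big(\Psi(\A(X_t+\tau_kG_k))-X_t\big).
\]
Then $\A G_k'=\A G_k$ and $\|G_k'\|_F\le\kappa\|\A G_k\|$. Optimality and $Y_t\in\K^\perp$ give $\Delta_{\tau_k}(G_k')\le\Delta_{\tau_k}(G_k)$. A cluster point $H_t'$ of $(G_k')$ therefore satisfies
\[
 \A H_t'=\A H_t,\qquad \|H_t'\|_F\le\kappa\|\A H_t\|,\qquad Q_t(H_t')\le Q_t(H_t).
\]
Since $Q_t(H_t)$ is bounded as $t\downarrow0$, we get ${\rm dist}(H_t',W_t)\to0$. Any cluster point of $H_t'$ satisfies \eqref{lift}.

\medskip
(b) The argument parallels the boundedness of scaled pseudoinverses \cite{Ste89}, with a moving basis. Near $\bb$, the mapping $\Psi$ is single-valued, continuous and semialgebraic. There is a dense open semialgebraic set of data near $\bb$ on which the multiplier $Y(b)$ is unique, $\Psi$ and $Y(\cdot)$ are smooth, and ${\rm rank}\,\Psi(b)=\mu(Y(b))$. The first two properties follow from the generic smoothness of $\Psi$ and of the optimal value. For the third, Lemma \ref{split}(b) shows that the pairs $(YS,Y)$, with $Y\in\K^\perp\cap\B$ near $\Lambda$ and $S$ a singular positive semidefinite operator on $E(Y)$, form a set of dimension at most $N-1$. A generic segment leaves the dense set at only finitely many points, so it suffices to bound $\Psi'$ on this set near $\bb$.

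If there is no such bound, we obtain pairs $(X^k,Y^k)\to(\Xb,Y)$ of the form \eqref{strict} and tangent vectors $(G^k,H^k)$ with
\[
 H^k\in\K^\perp,\qquad G^k\to K\in\K\setminus\{0\}.
\]
Order the $x_i^k$ and $y_i^k$ decreasingly. Along a subsequence, $j$ is constant and the bases converge. With $R=\mu(Y)$, the first $R$ limiting right singular vectors form an adapted frame $(Y,v)$.

Take the coordinates $K_a$ in the limiting basis and let $\theta_k=\max\{\omega_a^k:K_a\ne0\}$. This is finite for large $k$, by Lemma \ref{second}. For $i\le j$, the weights of $B^-_{il}$, and of $B^+_{il}$ with $l>R$, are of exact order $1/x_i^k$. As $K\notin\Sy(Y)$, the numbers $\theta_k$ are bounded away from zero. We may assume that all ratios $\omega_a^k/\theta_k$ and $1/(x_i^k\theta_k)$ converge in $[0,\infty]$.

Let $r$ be the number of indices $i\le j$ with $1/x_i^k=O(\theta_k)$; then $r\ge\rb$. Let $J=\{a:\omega_a^k=O(\theta_k)\}$. This set contains every index with $i\le r$. Its other members correspond to matrices $B^+_{il}$ with $l\le R$, and $\omega^+_{il}$ is nondecreasing in $i$ and $l$. Hence $W^k={\rm span}\{B_a^k:a\in J\}$ converges to a staircase space $W$ of $(Y,v)$, and $K\in W$. By assumption, $\A$ is surjective on $W$. So there are $K^k\in\K\cap W^k$ with $K^k\to K$, and
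\[
 0=\frac{\langle H^k,K^k\rangle}{\theta_k}=\sum_{a\in J}\frac{\omega_a^k}{\theta_k}G_a^kK_a^k
 \ \longrightarrow\ \sum_{a\in J}\Big(\lim_{k}\frac{\omega_a^k}{\theta_k}\Big)K_a^2>0.
\]
This contradiction completes the proof.
\end{proof}

\begin{remark}\label{example}
{\rm Lipschitz stability is compatible with the recovery of all matrices of rank one. Identify $\R^3$ with the imaginary quaternions and $\R^{4\ell}$ with $\mathbb{H}^\ell$. Let $\K\subseteq\R^{3\times4\ell}$ consist of the matrices $K_x$, $x\in\mathbb{H}^\ell$, defined by $K_x\T u=ux$. Each has three equal singular values. Thus $\|X+K_x\|_*\ge\|X\|_*+\|x\|$ for $X$ of rank one, and $X$ is recovered.

We check Theorem \ref{rank}(b) at $\Xb=0$. Since $\K^\perp$ contains no matrix of rank one, $\A$ is surjective on the staircase spaces with $r\ge2$. It remains to exclude a nonzero $K_x$ in $T(Yv_1v_1\T)+\Sy(Y)$. Let $u_1=Yv_1,u_2,u_3$ be left singular vectors of $Y$. Such a $K_x$ would put $w=u_2x$ and $u_1w=\pm u_3x$ in $E(Y)$.

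Set $y_i=Y\T u_i$ and $z_i=u_iy_i$. The condition $Y\perp\K$ reads $z_1+z_2+z_3=0$. Together with the orthogonality of the $y_i$, it gives $\langle z_i,u_kz_l\rangle=0$ for all $i,k,l$. Hence $u_1y_1$ is orthogonal to every $y_l$, while $|\langle u_1y_2,y_3\rangle|=|\langle z_2,z_3\rangle|$, which is $1/2$ if $\mu(Y)=3$. So multiplication by $u_1$, compressed to $E(Y)$, has norm at most $1/2$, and $w=0$. By homogeneity, $\Psi$ is globally Lipschitz. By compactness, the conditions just checked survive small perturbations of $\A$.}
\end{remark}

\subsection{Failure of the Aubin property}

Our main result says that examples like the one in Remark \ref{example} exist only for bounded ranks. It is proved in the Appendix, as is the version for generic maps that follows it.

\begin{theorem}\label{main}
Let $\A\!:\R^{m\times n}\to\R^N$ be any surjective linear map with $1\le N<mn$, and let $\Psi(\bb)=\{\Xb\}$. If $\Psi$ has the Aubin property at $(\bb,\Xb)$, then $\ker\A$ contains a nonzero matrix of rank at most $2\,{\rm rank}(\Xb)+5012$.

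In particular, if $\A$ is injective on the matrices of rank at most $r+2506$, then the Aubin property fails at every exactly recovered matrix of rank at most $r$.
\end{theorem}

\begin{theorem}\label{generic}
Let $1\le N<mn$. For all $\A$ outside a semialgebraic set of measure zero, $\Psi$ is single-valued and continuous on $\R^N$, and the following hold at every $\bb$.
\begin{itemize}
\item[(a)] $\Psi$ is Lipschitz stable at $\bb$ iff $\A$ is injective or surjective on each staircase space of each adapted frame.
\item[(b)] If $\rb+8\le m$ and $N\ge(\rb+8)(m+n-\rb-8)$, then $\Psi$ is not Lipschitz on any neighborhood of $\bb$.
\end{itemize}
\end{theorem}

We end with a consequence for noisy data. For $\delta>0$, let $\Psi_\delta(b)$ be the solution set of either of the problems
\[
 \min_X\Big\{\|X\|_*+\frac1{2\delta}\|\A X-b\|^2\Big\},\qquad
 \min_X\Big\{\|X\|_*:\ \|\A X-b\|\le\delta\Big\}.
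\]
Given $b\ne0$, let $\A^*y$ be a multiplier for \eqref{prob}. Put $b_\delta=b+\delta y$ in the first case and $b_\delta=b+\delta y/\|y\|$ in the second. For $b=0$, put $b_\delta=0$. The inequality $\|X\|_*\ge\langle y,\A X\rangle$ shows that $\Psi_\delta(b_\delta)=\Psi(b)$, and $b_\delta\to b$ as $\delta\downarrow0$. Hence, wherever the Aubin property of $\Psi$ fails, the Hausdorff--Lipschitz constant of $\Psi_\delta$ on any fixed neighborhood tends to infinity as $\delta\downarrow0$. Moreover, $\Psi_\delta(b)=\delta\Psi_1(b/\delta)$. Taking $\Xb=0$, we see that $\Psi_\delta$ is globally Lipschitz for no $\delta>0$, unless $\K$ contains a nonzero matrix of rank at most $5012$.

By Remark \ref{example}, the best additive constant in Theorem \ref{main} is at least $3$, and the number $8$ in Theorem \ref{generic} cannot be lowered to $1$. We do not know the optimal values. The theorems give no information on entrywise sampling, whose kernel contains matrices of rank one.

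\bigskip
\noindent{\bf\large Appendix}

\medskip
\noindent{\bf Proof of Theorem \ref{main}:}
By Proposition \ref{aubin}, we may assume that $\Psi$ is Lipschitz stable at $\bb$. Then \eqref{U} and Theorem \ref{rank}(a) apply. Let
\[
 R:=\max\{\mu(Y):\ Y\in\Lambda\}.
\]
Call a pair $(Y,E)$ \emph{admissible} if $Y\in\Lambda$, $\mu(Y)=R$ and $E_0\subseteq E\subseteq E(Y)$. For any subspace $E\subseteq E(Y)$, put
\[
 \G(Y,E):=\K\cap\big(T(YP_E)+\Sy(Y)\big).
\]
The admissible pairs with a given $\dim E$ form a compact set. By Theorem \ref{rank}(a), with $\nu$ the set of all pairs, $\dim\G$ is locally constant on this set. For fixed $Y$, it is also unchanged when an admissible $E$ is moved slightly inside $E(Y)$, even if it then ceases to contain $E_0$.

Let $\rho$ be the largest $\dim E$ among the admissible pairs with $\G(Y,E)=\{0\}$, and let $\rho=\rb-1$ if there is no such pair. Since $\K\ne\{0\}$, we have $\rho<m$. Put
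\[
 s:=\rho-\rb,\qquad r:=\min\{\rho+3,R\},\qquad p:=m-\rb,\qquad q:=n-\rb.
\]
Identify $T(\Xb)^\perp$ with $\R^{p\times q}$, and let $\K'$ be the orthogonal projection of $\K$ onto it. Let $\overline{Z}$ be the partial isometry in the polar decomposition of $\Xb$.

\medskip
\noindent{\bf Step 1.} \emph{If $s\ge1$, the projection $\K\to\K'$ is injective, and each nonzero $K'\in\K'$ satisfies}
\begin{equation}\label{nsp}
 {\rm rank}\,K'\ge2s+1,\qquad \sum_{i\le s}\sigma_i(K')\le\sum_{i>s}\sigma_i(K').
\end{equation}
Let $\mathcal{P}$ be the set of matrices $\overline{Z}+Z'$, where $Z'\in\R^{p\times q}$ is a partial isometry of rank $s$. It is connected, because $s<p$. Let $\mathcal{P}_0\subseteq\mathcal{P}$ consist of the matrices $YP_E$ with $(Y,E)$ admissible, $\dim E=\rho$ and $\G(Y,E)=\{0\}$. It is nonempty, and it is compact by the local constancy of $\dim\G$.

We show that $\mathcal{P}_0$ is also open. Let $Z=YP_E\in\mathcal{P}_0$, and consider
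\[
 M_Z:=\{\widetilde{Y}\in\B:\ \mu(\widetilde{Y})=R,\ \widetilde{Y}-Z\in T(Z)^\perp\}.
\]
By Lemma \ref{split}(b), applied in the block $T(Z)^\perp$ with $\V=\{0\}$, this is a manifold with tangent space $(T(Z)+\Sy(Y))^\perp$ at $Y$. The equality $\G(Y,E)=\{0\}$ says that it meets $\K^\perp$ transversally at $Y$. For $Z_1\in\mathcal{P}$ near $Z$, the manifold $M_{Z_1}$ arises from $M_Z$ by left and right multiplication with orthogonal matrices near the identity. It therefore meets $\K^\perp$ transversally at a point near $Y$. This point belongs to $\Lambda$, so $Z_1\in\mathcal{P}_0$. Hence $\mathcal{P}_0=\mathcal{P}$.

Let $K\in\K$ have projection $K'$. If ${\rm rank}\,K'\le2s$, then $K\in T(Z)$ for some $Z\in\mathcal{P}_0$, so $K=0$. For the second inequality, we may change the sign of $K$ so that $\langle\overline{Z},K\rangle\ge0$. Form $Z'$ from the leading $s$ singular pairs of $K'$, and take $Y\in M_{\overline{Z}+Z'}\cap\K^\perp$. Then
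\[
 0=\langle Y,K\rangle\ge\sum_{i\le s}\sigma_i(K')-\sum_{i>s}\sigma_i(K').
\]

For the rest of the proof, fix $Y\in\Lambda$ with $\mu(Y)=R$. If $\rho\ge\rb$, take it from a pair realizing $\rho$, so that $\G(Y,E_0)=\{0\}$.

\medskip
\noindent{\bf Step 2.} \emph{If $\rho=R$, then $\K+T(YP_{E(Y)})=\R^{m\times n}$, and hence $N\le d_R$. If $\rho<R$, there is an admissible pair $(Y,E)$ with}
\begin{equation}\label{kernel}
 \dim E=r,\qquad \K\cap T(YP_E)\ne\{0\}.
\end{equation}
If the first assertion failed, we could move $Y$ along a nonzero element of $\K^\perp\cap T(YP_{E(Y)})^\perp$ until one more singular value reached one. This would contradict the choice of $R$.

Now let $\rho<R$ and $j=\rho+1$. By the definition of $\rho$, we have $\G(Y,E)\ne\{0\}$ for all admissible $E$ of dimension at least $j$. If $R\le\rho+3$, then $E=E(Y)$ satisfies \eqref{kernel}. So assume $R\ge\rho+4$. Since Grassmannians are connected, $\dim\G(Y,E)$ has a common value $g_i$ on the admissible $E$ of dimension $i$.

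We claim that $g_{j+1}\ge2$. Otherwise $g_j=g_{j+1}=1$. By compactness, $\G(Y,\cdot)$ is then a line on all subspaces of dimension $j$ or $j+1$ sufficiently near admissible ones. Fix an admissible $E_j$ of dimension $j$. Any nearby $E\subseteq E(Y)$ is reached from $E_j$ by changing one basis vector at a time, and consecutive spaces lie in a common $(j+1)$-dimensional space near an admissible one. Thus $\G(Y,E)=\G(Y,E_j)$. By analyticity, a generator $K$ of this line lies in $T(YP_E)+\Sy(Y)$ for every $j$-dimensional $E\subseteq E(Y)$.

Use singular bases of $Y$ and take for $E$ the coordinate subspaces of $E(Y)$. Deleting any $j$ of the first $R$ rows of $K$, together with the same columns, leaves a matrix that is supported on the rest of the leading $R\times R$ block and is symmetric there. As $R-j\ge2$, this gives $K\in\Sy(Y)$, contrary to \eqref{U}. The claim follows.

Fix an admissible $E'$ of dimension $j+1=\rho+2$, and let $F=E(Y)\ominus E'$. If $\K\cap T(YP_{E'})\ne\{0\}$, then any admissible $E\supset E'$ of dimension $r$ satisfies \eqref{kernel}. Otherwise $K\mapsto P_FY\T KP_F$ maps $\G(Y,E')$ injectively onto a space $\V$ of symmetric operators on $F$, with $\dim\V\ge2$. For each orthonormal basis of $F$, the intersections in Lemma \ref{hopf} correspond to intersections of $\K$ with staircase spaces of an adapted frame. By Theorem \ref{rank}(a) and the connectedness of the flag manifold of $F$, their dimensions do not depend on the basis. So $\V$ contains a nonzero $xy\T+yx\T$, and $E=E'+\R x$ satisfies \eqref{kernel}.

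\medskip
\noindent{\bf Step 3.} \emph{Let $s\ge1$, $r':=r-\rb$ and $d':=r'(p+q-r')$. There is a nonzero $K\in\K'$ with}
\begin{equation}\label{few}
 \dim T(K)-\dim\big(\K'\cap T(K)\big)\le d',
\end{equation}
\emph{where $T(K)$ is formed in $\R^{p\times q}$.}

If $\rho=R$, Step 2 gives ${\rm codim}\,\K'\le d'$, and any nonzero $K\in\K'$ will do. Let $\rho<R$. We differentiate \eqref{kernel} along the multipliers, in the manner of Terracini's lemma on secant varieties.

Write $Y=\overline{Z}+Y'$ and let $\mathcal{L}$ be the orthogonal complement of $\K'$ in $\R^{p\times q}$. Then $\Lambda=\overline{Z}+\big((Y'+\mathcal{L})\cap\B\big)$. Moreover, $\G(Y,E_0)=\{0\}$ gives $\K'\cap\Sy(Y')=\{0\}$. Let $E$ be as in \eqref{kernel}. By Lemma \ref{split}(a), there is $Y_1\in(Y'+\mathcal{L})\cap\B$, as close to $Y'$ as we wish, with $\mu(Y_1)=r'$ and with $E(Y_1)$ close to $E\ominus E_0$. Let $\Sigma$ be a small neighborhood of $Y_1$ in the manifold given by Lemma \ref{split}(b) at $Y_1$. Define the smooth map $\pi(\widetilde{Y})=\widetilde{Y}P_{E(\widetilde{Y})}$ on $\Sigma$. By Theorem \ref{rank}(a) for frames of length $r$, and by Step 1,
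\[
 k:=\dim\big(\K'\cap T(\pi(\widetilde{Y}))\big)
\]
is constant on $\Sigma$, and $k\ge1$.

Put $Z=\pi(Y_1)$ and $\mathcal{D}=\mathcal{L}\cap T(Z)^\perp$, so that $\dim\mathcal{D}=\dim\mathcal{L}-d'+k$. The map $\pi$ takes values in the manifold of partial isometries of rank $r'$, which has dimension $d'-r'(r'+1)/2$. Differentiating the identities $\pi\T\widetilde{Y}=\pi\T\pi$ and $\widetilde{Y}\pi\T=\pi\pi\T$ gives $\ker\pi'(Y_1)\subseteq\mathcal{D}$. Since $\dim\Sigma=\dim\mathcal{L}-r'(r'+1)/2$, the range of $\pi'(Y_1)$ has codimension at most $k$ in the tangent space at $Z$.

Use bases in which $Z={\rm Diag}(I_{r'},0)$, and partition all matrices accordingly. The tangent vectors $\dot Z$ have $\dot Z_{11}$ skew-symmetric, $\dot Z_{22}=0$, and arbitrary $\dot Z_{12}$ and $\dot Z_{21}$. Fix a nonzero $K\in\K'\cap T(Z)$. Since $k$ is constant, along any curve $Z(t)=\pi(Y(t))$ with $Y(0)=Y_1$ we can extend $K$ to a smooth curve $K(t)\in\K'\cap T(Z(t))$. Differentiating $(I-ZZ\T)K(I-Z\T Z)=0$ yields
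\[
 \dot K_{22}=\dot Z_{21}K_{12}+K_{21}\dot Z_{12}.
\]
Each $D\in\mathcal{D}$ is supported on the $22$ block and is orthogonal to $\dot K\in\K'$. Hence the functional
\[
 \dot Z\mapsto\langle\dot Z_{21},D_{22}K_{12}\T\rangle+\langle\dot Z_{12},K_{21}\T D_{22}\rangle
\]
vanishes on the range of $\pi'(Y_1)$. These functionals depend linearly on $D$ and span a space of dimension at most $k$. So there is a subspace of $\mathcal{D}$, of codimension at most $k$, on which $D_{22}K_{12}\T=0$ and $K_{21}\T D_{22}=0$. As $K_{22}=0$, its elements satisfy $DK\T=0$ and $K\T D=0$, that is, $D\in T(K)^\perp$. Therefore $\dim(\mathcal{L}\cap T(K)^\perp)\ge\dim\mathcal{L}-d'$, which is \eqref{few}.

\medskip
\noindent{\bf Step 4.} \emph{We have $s\le2503$.}

Suppose that $s\ge2504$, and put $l=s-2495\ge9$. By \eqref{nsp}, the matrix $K$ of Step 3 has rank at least $2s+1\ge l+5000$. In singular bases of $K$, let $T_1$ be the space of matrices supported on the union of the first $l+5000$ rows and the first $l$ columns. Then $T_1\subseteq T(K)$ and $\dim T_1=l(p+q-l)+5000(q-l)$. Since $l\le r'\le s+3$ and $p\le q$,
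\[
 d'-l(p+q-l)=(r'-l)(p+q-r'-l)\le4996(q-l).
\]
Thus \eqref{few} gives $\dim(\K'\cap T_1)\ge4(q-l)$.

Send $H\in\K'\cap T_1$ to its submatrix $B$ in rows $l+1,\ldots,l+5000$ and columns $l+1,\ldots,q$. Padded with zeros, $B$ differs from $H$ by a matrix of rank at most $2l$. So this map is injective by \eqref{nsp}, and
\[
 \sigma_{i+2l}(H)\le\sigma_i(B)\le\sigma_i(H)\qquad\forall\,i.
\]
By Lemma \ref{uneven}, some $H\in\K'\cap T_1$ therefore satisfies
\[
 \sum_{i\le s-l}\sigma_i(H)>\sum_{i>s+l}\sigma_i(H).
\]
Adding $\sum_{s-l<i\le s}\sigma_i(H)\ge\sum_{s<i\le s+l}\sigma_i(H)$ contradicts \eqref{nsp}.

\medskip
We can now conclude. If $\rho<R$, then \eqref{kernel} gives a nonzero element of $\K$ of rank at most $2r\le2(\rb+2506)$. If $\rho=R$, then $R<m$ and $N\le d_R<d_{R+1}$. So $\K$ meets $T(Z)$ nontrivially for any $Z$ of rank $R+1$, and contains a nonzero matrix of rank at most $2(\rb+2504)$. Finally, a matrix of rank at most $2h$ is the difference of two matrices of rank at most $h$, which gives the second statement of the theorem. \hfill$\Box$

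\bigskip
\noindent{\bf Proof of Theorem \ref{generic}:}
All assertions depend only on $\K^\perp$, a point of the Grassmannian of $N$-planes in $\R^{m\times n}$. This Grassmannian has dimension $g=N(mn-N)$. For $1\le R\le m$, the matrices $Y\in\B$ with $\mu(Y)=R$ form a manifold of dimension $mn-R(R+1)/2$.

The pairs consisting of such a $Y$ and a unit matrix $K\in\Sy(Y)\cap Y^\perp$ form a set of dimension at most $mn-2$. For each pair, the $N$-planes that contain $Y$ and are orthogonal to $K$ form a set of dimension $g-(mn-1)$. Hence, outside a semialgebraic set of dimension less than $g$, we have $\K\cap\Sy(Y)=\{0\}$ for all $Y\in\K^\perp\cap\B$. Lemma \ref{unique} then gives single-valuedness and continuity.

(a) Fix $R,r,\nu$ with $W_{r,\nu}\ne\{0\}$. The pairs $(Y,v)$ with $Y\in\B$, $\mu(Y)=R$ and $v$ an orthonormal basis of $E(Y)$ form a manifold of dimension $mn-R$. For each pair, the $N$-planes containing $Y$ form a Grassmannian of dimension $g-(mn-N)$. The rank of $\A$ on $W=W_{r,\nu}(Y,v)$ equals $\dim P_W\K^\perp$. Since $P_WY\ne0$, this rank is maximal outside a proper algebraic subset of the latter Grassmannian. Consequently, for generic $\K^\perp$, the rank-deficient frames of length $R$ with $\mu(Y)=R$ form a set of dimension less than $N-R$.

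By Lemma \ref{split}, the frames of length $R$ with $\mu(Y)=R$ form a manifold of dimension $N-R$, which is dense among all frames of length $R$. So the frames giving maximal rank are dense, simultaneously for the finitely many choices of $R,r,\nu$. Both implications in (a) now follow from Theorem \ref{rank}.

(b) Suppose that $\Psi$ is Lipschitz stable at $\bb$, and use Steps 1 and 2 above. If $\rho<R$, then \eqref{kernel} and part (a) give $N<d_r$. If $\rho=R$, then $N\le d_\rho$. As $N\ge d_{\rb+8}$, both cases yield $s\ge6$. By \eqref{nsp}, we can write $p=2s+1+x$ and $q=p+y$ with $x,y\ge0$. Also,
\[
 {\rm codim}\,\K'=N-d_{\rb}\le(s+3)(p+q-s-3).
\]
Lemma \ref{pont} gives ${\rm codim}\,\K'\ge2sq+sx$. This lower bound exceeds the upper bound by
\[
 s^2-6s+3+(s-6)x+(s-3)y>0,
\]
which is impossible. \hfill$\Box$

\end{document}
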